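\documentclass[review,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\begin{frontmatter}

\title{The number of eigenvectors that determine a large generic symmetric matrix polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many eigenvectors are needed to identify a generic $n\times n$ $T$-symmetric matrix polynomial of degree $k\geq 3$ when no eigenvalue is given. Identification is among $T$-symmetric polynomials with $kn$ distinct eigenvalues, up to a scalar factor and a M\"obius change of variable. For $n\geq 16k^2$, the least number over $\C$ is $(k+2)n/2$ if $k$ is even, and $(k+1)(n+2)/2+1$ if $k\geq5$ is odd. For $k=3$ it is $2n+4$ or $2n+5$. The upper bounds also hold for generic real symmetric polynomials.
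\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\mathcal P$ be the space of $T$-symmetric matrix polynomials
\begin{equation*}
P(\lambda)=\sum_{j=0}^k\lambda^jA_j,\qquad A_j^T=A_j\in\C^{n\times n}.
\end{equation*}
We call $P$ \emph{simple} if $\det P$ has $kn$ distinct roots. Zhao, Yuan and Liu \cite{ZYL} recently described eight classes of structured matrix polynomials, including $\mathcal P$, by a standard pair $(X,J)$ and a parameter matrix $\Gamma$. Their result builds on the theory of Gohberg, Lancaster and Rodman \cite{GLR} and on the quadratic decomposition of Chu and Xu \cite{CX}. For a simple $P\in\mathcal P$, one may take $J$ and $\Gamma$ diagonal and the columns of $X$ to be the eigenvectors. The main constraint is then
\begin{equation}\label{eq-zyl}
XJ^r\Gamma X^T=0,\qquad r=0,1,\ldots,k-2.
\end{equation}

If $k=2$, then $J$ does not occur in (\ref{eq-zyl}), and the eigenvalues can be moved while every eigenvector is kept. If $k\geq3$, then (\ref{eq-zyl}) ties the eigenvalues to the eigenvectors. Since only some of the modes of a system are usually known, this suggests the following question. \emph{How many eigenvectors, given without their eigenvalues, determine $P$?}

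One ambiguity cannot be removed. The M\"obius transform
\begin{equation}\label{eq-mob}
(c\lambda+d)^kP\Big(\frac{a\lambda+b}{c\lambda+d}\Big),\qquad a,b,c,d\in\C,\quad ad-bc\neq0,
\end{equation}
has the same eigenvectors as $P$ \cite{MMMM}. We call it \emph{equivalent} to $P$. Nonzero scalar multiples of $P$ are included.

Earlier work on partial eigendata prescribes eigen\emph{pairs}, which impose linear equations on the coefficients. Chu, Datta, Lin and Xu \cite{CDLX} and Cai, Kuo, Lin and Xu \cite{CKLX} studied how many eigenpairs a symmetric quadratic can be assigned. Rakshit and Khare \cite{RK} considered linear structures in any degree. Without the eigenvalues the problem is nonlinear, and a count of parameters does not decide uniqueness. Eigenvectors alone have been studied for tensors by Abo, Seigal and Sturmfels \cite{ASS}, and for linear spaces of matrices by Di Rocco, Sturmfels and Sverrisd\'ottir \cite{DSS}. We have not found the question above in the literature.

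For generic $P\in\mathcal P$ with $k\geq3$ and $n\geq16k^2$, and for identification up to equivalence among the simple members of $\mathcal P$, our results are as follows (see Table \ref{tab}).

(i) If $k$ is even, then $(k+2)n/2$ eigenvectors determine $P$. One fewer does not, even if the corresponding eigenvalues are supplied.

(ii) If $k$ is odd, then $(k+1)(n+2)/2+1$ eigenvectors determine $P$. One fewer does not if $k\geq5$, and two fewer do not if $k=3$.

\begin{table}[ht]
\footnotesize
\caption{Eigenvectors needed to determine a generic $P\in\mathcal P$, for $n\geq16k^2$}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
degree $k$ & 3 & 4 & 5 & 6 & 7\\ \hline
all eigenvectors & $3n$ & $4n$ & $5n$ & $6n$ & $7n$\\
least sufficient number & $2n+4$ or $2n+5$ & $3n$ & $3n+7$ & $4n$ & $4n+9$\\ \hline
\end{tabular}
\end{center}
\end{table}

Two generic polynomials with the same given eigenvectors allow the same first-order motions of these eigenvectors. We show that the space of such motions determines the eigenvalues up to a M\"obius map. The idea of comparing tangent spaces comes from the work of Chiantini and Ciliberto on secant varieties \cite{CC}. The motions used in even degree are an infinitesimal, symmetric form of the eigenvalue shifts in \cite{BM}. In odd degree we use a different family of motions of rank one.

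We write $h=\lceil k/2\rceil$ and $s=k+2$, and $\Pi_a$ denotes the scalar polynomials of degree at most $a$. Vectors in $\C^m$ are multiplied entrywise. For subspaces of $\C^m$, $U\cdot U'$ is the span of all products, and $U^\perp$ refers to the bilinear form $\sum_j y_jz_j$. A dot denotes a first-order variation. \emph{Generic} means outside a proper algebraic subset.

\section{The identification problem}

\begin{definition}
We say that $m$ eigenvectors \emph{suffice} if the following holds for generic $P\in\mathcal P$. Whenever $x_1,\ldots,x_m$ are eigenvectors of $P$ for $m$ distinct eigenvalues, every simple $Q\in\mathcal P$ having $x_1,\ldots,x_m$ as eigenvectors is equivalent to $P$.
\end{definition}

Some restriction on $Q$ is necessary, since every nonzero vector is an eigenvector when $Q(\mu)=0$ for some $\mu$. If $m$ eigenvectors suffice, so does any larger number. Put
\begin{equation*}
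m_0=\begin{cases}(h+1)n,& k=2h,\\ hn+s=h(n+2)+1,& k=2h-1.\end{cases}
\end{equation*}

\begin{theorem}\label{thm-main}
Let $k\geq3$ and $n\geq16k^2$. Then $m_0$ eigenvectors suffice. If $k\geq4$, then $m_0-1$ eigenvectors do not suffice. If $k=3$, then $m_0-2$ eigenvectors do not suffice.
\end{theorem}

This follows from Theorems \ref{thm-low}, \ref{thm-even} and \ref{thm-odd} below.

\begin{remark}
Real polynomials are Zariski dense in $\mathcal P$. Hence $m_0$ eigenvectors, real or not, also determine almost every real symmetric $P$ in this range. If the eigenvalues of three of them are known, then the M\"obius map is fixed and $P$ is determined up to a scalar factor.
\end{remark}

\subsection{Marked polynomials}

For a simple $P$ with eigenpairs $(\lambda_j,x_j)$, the spectral decomposition \cite{GLR,ZYL} can be written as
\begin{equation}\label{eq-res}
P(\lambda)^{-1}=\sum_{j=1}^{kn}\frac{\gamma_jx_jx_j^T}{\lambda-\lambda_j},\qquad \gamma_j^{-1}=x_j^TP'(\lambda_j)x_j.
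\end{equation}
Since the eigenpairs form a standard pair, the $kn$ numbers $\phi(\lambda_j)x_j$ take arbitrary values as $\phi$ ranges over the polynomial row vectors of degree less than $k$.

A \emph{marked polynomial} is a simple $P\in\mathcal P$ together with a list $\bl=(\lambda_1,\ldots,\lambda_m)$ of distinct eigenvalues. Marked polynomials form a smooth variety $\mathcal M$, which is a finite unramified cover of the set of simple polynomials. Let
\[
\Phi:\mathcal M\to(\mathbb P^{n-1})^m,\qquad (P,\bl)\mapsto([x_1],\ldots,[x_m]),
\]
and let $\mathcal T_P$ be the range of $d\Phi$ at $(P,\bl)$. It consists of the tuples $(\dot x_j)$, with $\dot x_j$ taken modulo $x_j$, for which
\begin{equation}\label{eq-var}
\dot P(\lambda_j)x_j+\dot\lambda_jP'(\lambda_j)x_j+P(\lambda_j)\dot x_j=0,\qquad j=1,\ldots,m,
\end{equation}
holds with some $\dot P\in\mathcal P$ and $\dot\lambda_j\in\C$. Let $C\subset\C^m$ be the row space of $[x_1,\ldots,x_m]$, and put
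\[
F_a=C\cdot\Pi_a(\bl)=\{(\phi(\lambda_j)x_j)_{j\leq m}\mid \phi\text{ is a row of degree at most }a\}.
\]

\begin{lemma}\label{lem-gen}
Let $k\geq3$, $n\geq2$ and $2n\leq m\leq kn$.

{\rm(1)} $\mathcal M$ is irreducible.

{\rm(2)} Generically, $\dim F_a=\min\{(a+1)n,m\}$ for all $a\geq0$.

{\rm(3)} Any $2n$ components of $\Phi$ define a dominant map to $(\mathbb P^{n-1})^{2n}$. In particular, any $n$ of the $x_j$ are generically independent.
\end{lemma}
\begin{proof}
(1) For $\lambda_1\neq\lambda_2$ and nonzero $x_1,x_2$, the $2n$ equations $P(\lambda_1)x_1=P(\lambda_2)x_2=0$ are independent. Their solutions form a vector bundle over an irreducible base, so the monodromy group of the $kn$ eigenvalues is doubly transitive. Exchanging two roots of one entry of a diagonal $P$ gives a transposition. The group is therefore the full symmetric group.

(2) These ranks are maximal. They are attained by a diagonal $P$ whose marked roots are spread as evenly as possible among its entries.

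(3) Take $P=\mathrm{diag}(d_1,\ldots,d_n)$, with two of the $2n$ eigenvalues in each entry. If $x_j=e_i$ and $l\neq i$, the $l$th coordinate of $\dot x_j$ is $-\dot P_{li}(\lambda_j)/d_l(\lambda_j)$. The polynomial $\dot P_{li}=\dot P_{il}$ takes arbitrary values at four points, so the differential is onto.
\end{proof}

By (1), a constructible property which holds on a nonempty Euclidean open subset of $\mathcal M$ holds generically. It then also holds generically after any permutation of the indices. We use this without further comment.

\subsection{Lower bounds}

\begin{theorem}\label{thm-low}
Let $n\geq16k^2$. If $k\geq4$, then $m_0-1$ eigenvectors do not suffice. If $k=3$, then $m_0-2$ do not suffice.
\end{theorem}
\begin{proof}
Let $k=2h$ and $m=(h+1)n-1$. There is a nonzero row $\phi$ of degree at most $h$ with $\phi(\lambda_j)x_j=0$ for $j\leq m$. For small $t\neq0$, the polynomial $Q=P+t\phi^T\phi$ is simple and has the same $m$ eigenpairs. Suppose $Q$ has the form (\ref{eq-mob}). Eigenvectors for distinct eigenvalues of a generic $P$ are not parallel, so the M\"obius map fixes $\lambda_1,\ldots,\lambda_m$. Thus $Q$ is a multiple of $P$, which is impossible because $\phi^T\phi$ has rank one.

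Let $k=2h-1$. Every nonempty fibre of $\Phi$ has dimension at least $hn(n+1)-m(n-1)$. This equals $k+1$ for $m=m_0-1$, and $k+n$ for $m=m_0-2$. An equivalence class has dimension at most four, and the assertions follow.
\end{proof}

\begin{remark}
The even-degree argument preserves the eigenvalues, so supplying them does not lower the threshold. In odd degree, $m$ eigenpairs give $mn$ linear equations in $hn(n+1)$ unknowns, so at least $h(n+1)$ eigenpairs are needed. Under the hypotheses of Theorem \ref{thm-main}, supplying the eigenvalues therefore saves at most $h+1$ eigenvectors.
\end{remark}

\section{Weakly coupled polynomials}

From now on $k\geq3$ and $n\geq16k^2$. We obtain generic rank estimates from polynomials
\[
P_t=\mathrm{diag}(B_1,B_2,\ldots)+tE.
\]
Here the blocks $B_i$ are simple and symmetric with disjoint spectra, and $E\in\mathcal P$ has zero diagonal blocks. Let $O_i$ index the marked eigenpairs $(\lambda_j,\xi_j)$ of $B_i$. For $j\in O_i$, normalize the corresponding eigenvector of $P_t$ by a fixed linear condition on its $i$th block. That block is $\xi_j+O(t^2)$, and for $l\neq i$ the $l$th block is $tu_{j,l}+O(t^2)$, where
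\begin{equation}\label{eq-u}
u_{j,l}=-B_l(\lambda_j)^{-1}E_{li}(\lambda_j)\xi_j.
\end{equation}

For $t\neq0$, the $B_i$ and $E$ are linear coordinates on $\mathcal P$. After division of the $l$th blocks by $t$, the eigenpairs are holomorphic in $(t,B_i,E)$ up to $t=0$. Hence a bound on the dimension of the solution space of linear conditions on $\dot B_i,\dot\lambda_j,\dot\xi_j,\dot u_{j,l}$ at $t=0$ remains valid for the corresponding conditions at small $t\neq0$. We call this \emph{passing from the limit}.

We use three kinds of blocks.
\begin{itemize}
\item A \emph{hub} is a scalar block $B_q=\omega_q\sigma_q$, where $\omega_q$ is monic and its $h+1$ roots are the marked ones. Thus $\deg\sigma_q=k-h-1$.
\item A \emph{single leaf} is a scalar block $B=\omega_B\ell$, where $\omega_B$ is monic and its $k+1-h$ roots are the marked ones. Thus $\deg\ell=h-1$.
\item A \emph{double leaf}, used only for $k=3$, is a generic $2\times2$ block $B$ with four marked eigenvalues. If $(\nu_1,\eta_1)$ and $(\nu_2,\eta_2)$ are its unmarked eigenpairs, then $\ell$ denotes either of the rows $(\lambda-\nu_i)w_i^T$, where $w_i\neq0$ and $w_1^T\eta_2=w_2^T\eta_1=0$.
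\end{itemize}

For fixed scalar blocks with $|O_i|+|O_l|\geq k+1$, the values (\ref{eq-u}) at $O_i\cup O_l$ determine $E_{li}$. The same holds generically when double leaves are coupled to hubs or leaves, as one sees by specializing a double leaf to two single leaves. So, for couplings among hubs and leaves,
\begin{equation}\label{eq-inj}
\text{all }\dot B_i=0\ \text{ and all }\dot u_{j,l}=0\quad\Longrightarrow\quad\dot E=0.
\end{equation}

Consider a hub $q$ and a leaf $B$, coupled by a column $E_q$. Abbreviate the corresponding values (\ref{eq-u}) to $u_j$ for $j\in O_q$ and $u_a$ for $a\in O_B$. The function $\ell B^{-1}E_q/\omega_q$ has poles only at marked eigenvalues and is $O(\lambda^{-2})$ at infinity. Its residues sum to zero, so (\ref{eq-res}), applied to $B$, gives
\begin{equation}\label{eq-rel}
\sum_{j\in O_q}\frac{\ell(\lambda_j)u_j}{\omega_q'(\lambda_j)}+\sum_{a\in O_B}\gamma_a\sigma_q(\lambda_a)\ell(\lambda_a)\xi_a\,u_a=0.
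\end{equation}
Along a variation with $\dot B_q=0$, $\dot\xi_a=0$ and $\dot u_a=0$, this yields
\begin{equation}\label{eq-psi}
\Psi_{q,\ell}(\dot B)+\sum_{j\in O_q}\frac{\ell(\lambda_j)\dot u_j}{\omega_q'(\lambda_j)}=0.
\end{equation}
Here $\Psi_{q,\ell}(\dot B)$ is the variation of the left side of (\ref{eq-rel}) with all $u_j,u_a,\xi_a$ held fixed. It is linear in $\dot B$ and in $E_q$.

\begin{lemma}\label{lem-leaf}
Let $B$ be a generic single leaf if $k\geq4$, and a double leaf if $k=3$. Couple it generically to $2(k+1-h)$ generic hubs. If all $\dot\xi_a$ and all $\Psi_{q,\ell}(\dot B)$ vanish, then $\dot B=0$.
\end{lemma}
\begin{proof}
It is enough to find one choice of couplings. Given $q$ and $a\in O_B$, choose $E_q$ so that $E_q(\nu)^T\eta=0$ at every eigenpair $(\nu,\eta)$ of $B$ except the one indexed by $a$, and so that $u_a=1$. Then $B^{-1}E_q$ has no unmarked pole, and (\ref{eq-rel}) holds for every row of degree at most $h-1$. In particular, it holds for $\dot\ell$. The terms containing $\dot\ell$ therefore cancel, and
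\[
\Psi_{q,\ell}(\dot B)=\dot\gamma_a(\sigma_q\ell)(\lambda_a)\xi_a+\gamma_a\dot\lambda_a(\sigma_q\ell)'(\lambda_a)\xi_a.
\]

If $k\geq4$, assign two hubs to each $a$. Since $\deg\sigma_q\geq1$, their values of $\sigma_q'/\sigma_q$ at $\lambda_a$ differ. If $k=3$, assign one hub to each $a$. The two rows $\ell$ give $\dot\gamma_a(\lambda_a-\nu_i)+\gamma_a\dot\lambda_a=0$ for $i=1,2$, because $w_i^T\xi_a\neq0$ by Lemma \ref{lem-gen}. In both cases $\dot\gamma_a=\dot\lambda_a=0$. By (\ref{eq-res}) and (\ref{eq-var}),
\[
\dot B(\lambda_a)\xi_a=0,\qquad \xi_a^T\dot B'(\lambda_a)\xi_a=0,\qquad a\in O_B.
\]
For a single leaf, $\dot B$ has $2(k+1-h)>k$ zeros, counted with multiplicity, so it vanishes. For a diagonal $2\times2$ cubic with two marked roots in each entry, these equations give four zeros of each entry of $\dot B$. Hence they also force $\dot B=0$ for a generic double leaf.
\end{proof}

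\begin{lemma}\label{lem-lin}
Let $m=m_0$. For generic $(P,\bl)$, every $R\in\mathcal P$ with $R(\lambda_j)x_j=0$ for $j\leq m$ is a multiple of $P$.
\end{lemma}
\begin{proof}
Such an $R$ is a variation with all $\dot\lambda_j=0$ and $\dot x_j=0$. Take $s$ hubs and $n-s$ single leaves, which have $m_0$ marked roots in total, and work at $t=0$. Then $\dot B_q=\omega_q\dot\sigma_q$ at a hub and $\dot B=\omega_B\dot\ell$ at a leaf. Relation (\ref{eq-rel}) reads
\begin{equation}\label{eq-rel2}
\sum_{j\in O_q}\frac{\ell(\lambda_j)u_j}{\omega_q'(\lambda_j)}+\sum_{a\in O_B}\frac{\sigma_q(\lambda_a)u_a}{\omega_B'(\lambda_a)}=0.
\end{equation}
It is the only restriction on the $k+2$ values $u_j,u_a$, since they depend injectively on $E_q\in\Pi_k$. The pair $(\dot\ell,\dot\sigma_q)$ satisfies the same equation.

Each coupling can thus be chosen for one of three purposes. With all $u_a=0$, it imposes on $\dot\ell$ any prescribed linear condition satisfied by $\ell$. So $h-1$ such couplings force $\dot\ell=c_B\ell$. With all $u_j=0$, it does the same for $\dot\sigma_q$, and at most $h-1$ such couplings force $\dot\sigma_q=c_q\sigma_q$. If both sums in (\ref{eq-rel2}) are nonzero, the coupling then forces $c_B=c_q$; call it a link.

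Every leaf has $s\geq h+1$ couplings to hubs. It uses $h-1$ for itself and has two more, to hubs of our choice. Reserve $h$ leaves for each hub, which is possible since $n-s\geq sh$. Of these, $h-1$ impose the conditions on that hub and are linked to another hub. The last is linked to that hub and to the next one in cyclic order. Link all remaining leaves to the first hub.

Now all the constants $c_B,c_q$ agree. After subtracting a multiple of $P$, (\ref{eq-inj}) shows that the variation is zero. We conclude by passing from the limit.
\end{proof}

\begin{lemma}\label{lem-red}
Let $m=m_0$. Suppose that $\mathcal M$ has a dense Zariski open subset $\mathcal U$ with the following property. If $(P,\bl),(Q,\bmu)\in\mathcal U$ have the same image under $\Phi$ and $\mathcal T_P=\mathcal T_Q$, then $\mu_j=\theta(\lambda_j)$, $j\leq m$, for a M\"obius map $\theta$. Then $m_0$ eigenvectors suffice.
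\end{lemma}
\begin{proof}
Let $V$ be the Zariski closure of $\Phi(\mathcal M)$. By generic smoothness, we may shrink $\mathcal U$ so that $\Phi$ maps it submersively into the smooth part of $V$. Then $\mathcal T_P=\mathcal T_Q$ holds for any two points of $\mathcal U$ with the same image, since both spaces equal the tangent space of $V$.

Every component of a fibre has dimension at least $\dim\mathcal M-\dim V$, while $\mathcal M\setminus\mathcal U$ meets a generic fibre in smaller dimension. Thus $\mathcal U$ is dense in the fibre through a generic $(P,\bl)$. By continuity, the cross ratios of $\bmu$ equal those of $\bl$ for every $(Q,\bmu)$ in this fibre.

Write $\mu_j=\theta(\lambda_j)$ with $\theta(\lambda)=(a\lambda+b)/(c\lambda+d)$. The nonzero polynomial $(c\lambda+d)^kQ(\theta(\lambda))$ has the eigenpairs $(\lambda_j,x_j)$, so it is a multiple of $P$ by Lemma \ref{lem-lin}. Finally, the excluded subset of $\mathcal M$ projects into a proper algebraic subset of $\mathcal P$. The conclusion therefore holds for every marking of a generic $P$.
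\end{proof}

\section{Polynomials of even degree}

In this section $k=2h\geq4$ and $m=(h+1)n\geq3n$. For $i\leq m$, define
\[
\mathcal S_i=\{(\beta_j)_{j\neq i}\mid\text{some }(\dot x_j)\in\mathcal T_P\text{ has }\dot x_j=\beta_jx_i\text{ for all }j\neq i\}.
\]
This space depends only on the eigenvectors and on $\mathcal T_P$.

\begin{lemma}\label{lem-S}
The space $\mathcal S_i$ contains the restrictions of $C$ and $(\bl-\lambda_i)^{-1}C$ to the indices $j\neq i$. Generically, $\dim\mathcal S_i\leq2n+3k^2$, and $\mathcal S_i$ contains no coordinate vector.
\end{lemma}
\begin{proof}
Let $M=x_iw^T$ or $M=x_iw^T/(\lambda-\lambda_i)$, where $w\in\C^n$. In both cases $\dot P=-PM-M^TP$ belongs to $\mathcal P$. For $j\neq i$, (\ref{eq-var}) holds with $\dot\lambda_j=0$ and $\dot x_j=M(\lambda_j)x_j$. This proves the inclusions.

For the bound, first take a weakly coupled polynomial $P_1$ of size $n-1$. It has $s$ hubs, $h-1$ scalar blocks with only $h$ marked roots, and single leaves otherwise. It thus has $m-k$ marked eigenvalues. Consider the kernel of its eigenvector differential at $t=0$, and require also that the variations of the first $s+h-1$ blocks vanish. By (\ref{eq-psi}) and Lemma \ref{lem-leaf}, the variations of all blocks vanish. Each $\dot E_{li}$ then vanishes at the marked roots of both blocks. It is zero unless both blocks have $h$ marked roots, in which case it has one free parameter. Passing from the limit, the kernel for $P_1$ has dimension at most
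\[
\kappa=(s+h-1)(k+1)+\binom{h-1}{2}.
\]

Now take $P=\mathrm{diag}(d,P_1)$, where $d$ is a generic scalar polynomial with roots $\lambda_1,\ldots,\lambda_k$, all marked. Consider the conditions
\begin{equation}\label{eq-cond}
\dot x_j\in\mathrm{span}\{x_j\}\quad(2\leq j\leq k),\qquad \dot x_j\in\mathrm{span}\{x_1,x_j\}\quad(j>k).
\end{equation}
At this $P$, they say that the off-diagonal column of $\dot P$ vanishes at $\lambda_2,\ldots,\lambda_k$, and that $\dot P_1$ lies in the kernel just considered. Their solution space has dimension at most $(k+1)+2(n-1)+\kappa$. The subspaces in (\ref{eq-cond}) vary continuously near $P$, so this bound holds generically. The solutions map onto the subspace $\beta_2=\cdots=\beta_k=0$ of $\mathcal S_1$. Hence
\[
\dim\mathcal S_1\leq(k-1)+(k+1)+2(n-1)+\kappa=2n+\tfrac{13}{8}k^2+\tfrac{15}{4}k\leq2n+3k^2.
\]
If $\mathcal S_1$ generically contained one coordinate vector, it would contain all of them, by symmetry. This is impossible because $m-1>2n+3k^2$.
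\end{proof}

\begin{lemma}\label{lem-pencil}
Let $x_1,\ldots,x_{2n}\in\C^n$ be generic, and let $A,B$ be $r\times n$ matrices with $r^2>2n$. Suppose that $(f_jA+g_jB)x_j=0$ with $(f_j,g_j)\neq(0,0)$ for each $j$. Then $\alpha A+\beta B$ has rank less than $r$ for some $(\alpha,\beta)\neq(0,0)$.
\end{lemma}
\begin{proof}
Consider the pencils that have rank $r$ everywhere. Up to row operations, they depend on at most $r(2n-r)$ parameters. For each of them, the points of $\mathbb P^{n-1}$ in the kernel of some member form a set of dimension at most $n-r$. The resulting $2n$-tuples depend on at most $r(2n-r)+2n(n-r)=2n^2-r^2$ parameters. This is less than $2n(n-1)$.
\end{proof}

\begin{theorem}\label{thm-even}
If $k=2h\geq4$ and $n\geq16k^2$, then $(h+1)n$ eigenvectors suffice.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem-red}. Let $(P,\bl)$ and $(Q,\bmu)$ have the generic properties established above, the same eigenvectors $x_j$, and $\mathcal T_P=\mathcal T_Q$. They have the same spaces $\mathcal S_i$. Put
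\[
G_i=C\cdot\mathrm{span}\{\bl-\lambda_i,\ \bmu-\mu_i,\ (\bl-\lambda_i)(\bmu-\mu_i)\},\qquad
G=G_1+G_2=C\cdot\mathrm{span}\{\mathbf 1,\bl,\bmu,\bl\bmu\}.
\]
The vectors in $G_i$ vanish at $i$. By Lemma \ref{lem-S}, applied to both polynomials, division by $(\bl-\lambda_i)(\bmu-\mu_i)$ embeds $G_i$ in $\mathcal S_i$. Hence $\dim G_i\leq2n+3k^2$.

Write $\dim G=2n+\tau$. The space $G$ contains $F_1$ and $\widetilde F_1=C\cdot\Pi_1(\bmu)$, both of dimension $2n$. Their intersection has codimension at most $\tau$ in $F_1$, and multiplication by $\bl$ maps it into $G$. Therefore
\[
3n=\dim(F_1+\bl F_1)\leq\dim G+\tau=2n+2\tau,
\]
so $\tau\geq n/2$.

Let $f=(\bl-\lambda_1)(\bmu-\mu_2)$ and $g=(\bl-\lambda_2)(\bmu-\mu_1)$, and write $\dim(fC+gC)=2n-r$. Since $fC+gC\subset G_1\cap G_2$, we have $\tau\leq r+6k^2$. Thus $r\geq n/2-6k^2\geq n/8$, and $r^2>2n$ because $n\geq256$.

The pairs of rows $(a,b)$ with $(f_ja+g_jb)x_j=0$ for all $j$ form a space of dimension $r$. Write a basis as the rows of $[A,\ B]$. Since $f_jg_j\neq0$ for $j\geq3$, Lemmas \ref{lem-gen}(3) and \ref{lem-pencil} apply to $x_3,\ldots,x_{2n+2}$. They give a pair of the form $(\beta w^T,-\alpha w^T)$ in this space, with $w\neq0$ and $(\alpha,\beta)\neq(0,0)$. Hence
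\[
(\beta f_j-\alpha g_j)\,w^Tx_j=0,\qquad j=1,\ldots,m.
\]
At most $n-1$ of the numbers $w^Tx_j$ vanish. It follows that $\alpha\beta\neq0$, and the equation $\beta f_j=\alpha g_j$ says that $\mu_j=\theta(\lambda_j)$ for a M\"obius map with $\theta(\lambda_1)=\mu_1$. The set $I=\{j\mid\mu_j\neq\theta(\lambda_j)\}$ has at most $n-1$ elements.

Finally, write $1/(\theta(\lambda)-\mu_1)=c_0+c_1/(\lambda-\lambda_1)$. The vector
\[
\Big(\frac1{\mu_j-\mu_1}-c_0-\frac{c_1}{\lambda_j-\lambda_1}\Big)_{j\neq1}
\]
has support $I$ and multiplies $C$ into $\mathcal S_1$. The $x_j$ with $j\in I$ are independent, so $\mathcal S_1$ contains the $j$th coordinate vector for every $j\in I$. By Lemma \ref{lem-S}, $I$ is empty.
\end{proof}

\section{Polynomials of odd degree}

In this section $k=2h-1\geq3$ and $m=hn+s$. For generic $(P,\bl)$, the space $Y=F_{h-1}^\perp$ has dimension $s$. Put
\[
W=Y\cdot\Pi_{h-1}(\bl),
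\]
so that $\dim W\leq sh$. We recover $W$ from $\mathcal T_P$, and then $\bl$ from $W$.

\subsection{Motions of rank one}

For $z\in\C^m$, let $U(z)=\{v\in\C^n\mid(z_jv)_{j\leq m}\in\mathcal T_P\}$.

\begin{lemma}\label{lem-big}
Generically, $\dim U(z)\geq n-s(h-1)$ for every $z\in W^\perp$.
\end{lemma}
\begin{proof}
Let $\mathcal N_a$ be the space of rows $\phi$ of degree at most $a$ with $\phi(\lambda_j)x_j=0$ for $j\leq m$. By Lemma \ref{lem-gen}(2),
\[
\mathcal N_{h-1}=0,\qquad\dim\mathcal N_h=n-s,\qquad\dim\mathcal N_k=hn-s.
\]
A basis $\phi_1,\ldots,\phi_{n-s}$ of $\mathcal N_h$ therefore has independent leading coefficients. The sums $\sum_ip_i\phi_i$ with $p_i\in\Pi_{h-1}$ form a subspace of $\mathcal N_k$ of dimension $h(n-s)$, that is, of codimension $s(h-1)$. Since $v^TP\in\mathcal N_k$ for all $v$, we have $v^TP=\sum_ip_i\phi_i$ for all $v$ in a subspace of codimension at most $s(h-1)$.

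Take such a $v$. The condition $z\in W^\perp$ means that $z\cdot\Pi_{h-1}(\bl)\subset F_{h-1}$. So there are rows $\psi_i$ of degree at most $h-1$ with $\psi_i(\lambda_j)x_j=z_jp_i(\lambda_j)$. Then
\[
\dot P=-\sum_i(\phi_i^T\psi_i+\psi_i^T\phi_i)
\]
belongs to $\mathcal P$ and satisfies $\dot P(\lambda_j)x_j=-z_jP(\lambda_j)v$. By (\ref{eq-var}), $v\in U(z)$.
\end{proof}

\begin{lemma}\label{lem-small}
Generically, there is a subspace $Z\subset\C^m$ of dimension $sh$ such that $\dim U(z)<n-2s(h-1)$ for every nonzero $z\in Z$.
\end{lemma}
\begin{proof}
Take $s$ generic hubs. Fill the other $n-s$ coordinates with single leaves if $k\geq5$, and with double leaves if $k=3$. In the latter case one scalar block with two marked roots may be left over. Not counting that block, the number of leaves is $L\geq(n-s-1)/2$. Let $Z$ consist of the vectors which are supported on the hub indices and vanish at one chosen index in each hub. Then $\dim Z=sh$.

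We bound the dimension of the space of pairs $(\dot P,v)$ with $\dot x_j=z_jv$ for all $j$. Require also that $\dot B_i$ and the corresponding coordinate of $v$ vanish at the hubs and at the leftover block. These are at most $s(s+1)$ conditions. Replace $v$ by $tv$ and let $t\to0$. For each leaf $B$, with corresponding block $v_B$ of $v$, (\ref{eq-psi}) gives
\begin{equation}\label{eq-leaf}
\dot\xi_a=0\quad(a\in O_B),\qquad
\Psi_{q,\ell}(\dot B)+\sum_{j\in O_q}\frac{z_j\ell(\lambda_j)v_B}{\omega_q'(\lambda_j)}=0\quad\text{for all }q,\ell.
\end{equation}
By Lemma \ref{lem-leaf}, the equations for any $s-1=k+1$ hubs already determine $\dot B$ from $v_B$. Let $Z_B$ be the subspace of those $z\in Z$ for which (\ref{eq-leaf}) is solvable for every $v_B$. The solution space of (\ref{eq-leaf}) has dimension at most the size of $B$, and strictly less if $z\notin Z_B$.

We claim that a fixed $z\neq0$ lies outside $Z_B$ for a generic leaf with generic couplings. Indeed, $z$ is nonconstant on some $O_q$. Hence the functional $p\mapsto\sum_{j\in O_q}z_jp(\lambda_j)/\omega_q'(\lambda_j)$ is nonzero on $\Pi_{h-1}$. For a single leaf, $\ell$ is generic in $\Pi_{h-1}$. For a double leaf, the polynomials $\ell v_B$ span $\Pi_1$. So the sum in (\ref{eq-leaf}) is nonzero for some $\ell$ and $v_B$.

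Take $E_q=0$ and the other couplings generic. Then $\Psi_{q,\ell}=0$, so the system is inconsistent, while its homogeneous part is still injective. The augmented matrix has full column rank. This is an open condition, and the claim follows.

Each further generic leaf thus lowers the dimension of a nonzero intersection of the spaces $Z_B$. Consequently any $sh$ of these spaces have zero intersection, and every $z\neq0$ lies outside at least $L-sh+1$ of them. By (\ref{eq-inj}), $\dot E$ is determined by the other unknowns. We pass from the limit, uniformly in $z$ by compactness of $\mathbb P(Z)$. The space of pairs $(\dot P,v)$ then has dimension at most
\[
s(s+1)+(n-s)-(L-sh+1)
\]
on a nonempty open subset of $\mathcal M$. This is less than $n-2s(h-1)$ when $L\geq s(5h-1)$. The last inequality holds because $n\geq16k^2\geq5k^2+14k+9$.
\end{proof}

\subsection{Recovery of the eigenvalues}

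Write a basis of $Y$ as the rows of a matrix $[y_1,\ldots,y_m]$, with $y_j\in\C^s$.

\begin{lemma}\label{lem-y}
Generically, all $y_j$ are nonzero. Moreover, no nonzero polynomial $\Omega(\lambda,y)$, homogeneous quadratic in $y$ and of degree at most $2h-2$ in $\lambda$, vanishes at all the points $(\lambda_j,y_j)$.
\end{lemma}
\begin{proof}
Take $s$ hubs and $n-s$ single leaves, also when $k=3$. At $t=0$ we have $\dim F_{h-1}=hn$, so $Y$ has a basis $y^{(1)},\ldots,y^{(s)}$ holomorphic in $t$. At $t=0$, we may take $y^{(q)}_j=1/\omega_q'(\lambda_j)$ on $O_q$ and zero elsewhere. For a leaf $l$, orthogonality to $F_{h-1}$ gives
\[
\sum_{a\in O_l}\lambda_a^r\,y_a^{(q)}=-t\sum_{j\in O_q}\frac{\lambda_j^r\,u_{j,l}}{\omega_q'(\lambda_j)}+O(t^2),\qquad r=0,\ldots,h-1.
\]
The values $u_{j,l}$, $j\in O_q$, can be prescribed freely through $E_{lq}$, and $|O_l|=h$. Hence the $h(n-s)$ limits of $(\lambda_a,t^{-1}y_a)$ at the leaves can be taken to be generic points of $\C\times\C^s$. Their number is at least $(2h-1)s(s+1)/2$, the dimension of the space of polynomials $\Omega$. Evaluation at these points is therefore injective, and it remains so for small $t\neq0$. In particular some $y_j$ is generically nonzero, and by symmetry all are.
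\end{proof}

\begin{theorem}\label{thm-odd}
If $k=2h-1\geq3$ and $n\geq16k^2$, then $h(n+2)+1$ eigenvectors suffice.
\end{theorem}
\begin{proof}
We again apply Lemma \ref{lem-red}. Let $(P,\bl)$ and $(Q,\bmu)$ have the generic properties above, the same eigenvectors, and $\mathcal T_P=\mathcal T_Q$. They have the same spaces $U(z)$. Let $\widetilde Y$ and $\widetilde W=\widetilde Y\cdot\Pi_{h-1}(\bmu)$ be the spaces belonging to $Q$.

By Lemma \ref{lem-big}, every $z\in W^\perp+\widetilde W^\perp$ satisfies $\dim U(z)\geq n-2s(h-1)$. By Lemma \ref{lem-small}, this sum meets $Z$ only in zero, so its dimension is at most $m-sh$. Each summand has dimension at least $m-sh$. Therefore $W=\widetilde W$.

By Lemma \ref{lem-y}, evaluation at the points $(\lambda_j,y_j)$ identifies $W$ with the space of polynomials $\alpha(\lambda,y)$ that are linear in $y$ and of degree at most $h-1$ in $\lambda$. The same lemma for $Q$ shows that
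\[
W_0=\widetilde Y\cdot\Pi_{h-2}(\bmu)\subset W
\]
has dimension $s(h-1)$, and that no coordinate vanishes identically on $W_0$. For $\alpha\in W_0$, let $\alpha^+\in W$ be the polynomial representing $\bmu\alpha$. For $\alpha_1,\alpha_2\in W_0$, the polynomial $\alpha_1\alpha_2^+-\alpha_2\alpha_1^+$ vanishes at all $(\lambda_j,y_j)$. It is therefore zero.

Thus $\alpha^+/\alpha$ is one rational function $\rho_1/\rho_0$, independent of $\alpha\neq0$. Take $\rho_0,\rho_1$ coprime. They are homogeneous in $y$ of the same degree, zero or one, and
\[
\alpha=\rho_0c,\qquad\alpha^+=\rho_1c,
\]
where $c$ ranges over a space of polynomials of dimension $s(h-1)$. If the degree in $y$ were one, then $c\in\Pi_{h-1}$, which is impossible since $h<s(h-1)$. So $\rho_0$ and $\rho_1$ depend only on $\lambda$. If $\delta$ is the larger of their degrees, then $s(h-1)\leq s(h-\delta)$, so $\delta\leq1$.

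For each $j$, some $\alpha\in W_0$ is nonzero at $(\lambda_j,y_j)$. This gives $\mu_j=\rho_1(\lambda_j)/\rho_0(\lambda_j)$. The $\mu_j$ are distinct, so $\rho_1/\rho_0$ is nonconstant, and hence it is a M\"obius map.
\end{proof}

\section{Conclusions}

For $k\geq3$ and $n\geq16k^2$, a generic $T$-symmetric matrix polynomial is determined, among simple ones and up to equivalence, by $m_0$ of its $kn$ eigenvectors, with no eigenvalue given. Over $\C$, this number is optimal for every $k\geq4$. In odd degree the obstruction to using fewer is a count of parameters, and in even degree it is an update of rank one. We have not decided whether $2n+4$ eigenvectors suffice for cubics, and we have not optimized the bound $16k^2$. The proof gives uniqueness but no reconstruction algorithm, and the other seven structures of \cite{ZYL} are not treated here.

\begin{thebibliography}{99}

\bibitem{ASS} H. Abo, A. Seigal, B. Sturmfels, Eigenconfigurations of tensors, Contemp. Math. 685 (2017) 1--25.

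\bibitem{BM} D.A. Bini, B. Meini, Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series, Oper. Theory Adv. Appl. 259 (2017) 155--178.

\bibitem{CKLX} Y.-F. Cai, Y.-C. Kuo, W.-W. Lin, S.-F. Xu, Solutions to a quadratic inverse eigenvalue problem, Linear Algebra Appl. 430 (2009) 1590--1606.

\bibitem{CC} L. Chiantini, C. Ciliberto, Weakly defective varieties, Trans. Amer. Math. Soc. 354 (2002) 151--178.

\bibitem{CDLX} M.T. Chu, B. Datta, W.-W. Lin, S.-F. Xu, Spillover phenomenon in quadratic model updating, AIAA J. 46 (2008) 420--428.

\bibitem{CX} M.T. Chu, S.-F. Xu, Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications, Math. Comp. 78 (2009) 293--313.

\bibitem{DSS} S. Di Rocco, B. Sturmfels, S. Sverrisd\'ottir, Eigenvector varieties, arXiv:2606.20432, 2026.

\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, Matrix Polynomials, Academic Press, New York, 1982.

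\bibitem{MMMM} D.S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, M\"obius transformations of matrix polynomials, Linear Algebra Appl. 470 (2015) 120--184.

\bibitem{RK} S. Rakshit, S.R. Khare, Solution of the linearly structured partial polynomial inverse eigenvalue problem, arXiv:1904.10339, 2019.

\bibitem{ZYL} K. Zhao, S. Yuan, Z. Liu, Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials, arXiv:2606.07176, 2026.

\end{thebibliography}

\end{document}
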